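\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{array,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cloc}{C^1_{\mathrm{loc}}}

\title{\LARGE \bf
When wing strokes can replace feedback: A geometric theory of sensorless quasi-steady flapping flight
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper asks how much of the work of a flight controller can be done by the wing stroke alone. The vehicle is a rigid torso with two rigid wings on spherical joints, flying in still air under gravity and quasi-steady aerodynamic forces. The joint angles are prescribed functions of time, with arbitrarily small range but no bound on speed. Under four explicit conditions on the aerodynamic law, and for sufficiently small air density, we prove two results. First, a flow on $SE(3)$ can be tracked to any accuracy, from all initial poses by the same open-loop stroke, if and only if it commutes with translations and with rotations about the vertical. Second, every periodic manoeuvre, including hover in any attitude, is approximated by an open-loop periodic flight that attracts, up to position and heading, all initial states outside a submanifold of codimension two. For a translational blade element model both results hold at every air density, apart from finitely many values of the pitch inertia of the wings. For strongly monotone drag in a dense fluid the first result fails. The mechanism is an $SL(3,\R)$ holonomy on the shape space, through which the wings amplify the effect of gravity.
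\end{abstract}

\section{INTRODUCTION}

In the geometric theory of locomotion, a loop in shape space produces a displacement in a Lie group \cite{kelly}, \cite{morgansen}. Kadam, Gajbhiye and Banavar \cite{kadam} placed the flapping wing micro aerial vehicle (FWMAV) in this setting. They observed that gravity breaks the rotational symmetry, so that the reduced equations contain an advected vector $\Gamma$, the vertical as seen from the torso. They left the aerodynamic forces unspecified, and proposed to study which manoeuvres are feasible and to use a larger symmetry group.

The broken symmetry raises a question that does not arise for a neutrally buoyant swimmer. The displacement produced by a stroke now depends on $\Gamma$. A fixed stroke can therefore treat a tilted vehicle differently from an upright one, which is what a feedback controller does. Which feedback laws can be built into the stroke?

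The simplest case of this question is passive stability, a central problem of flapping flight. Averaged models of hovering insects are typically unstable \cite{sun}, \cite{tahareview}. Taha et al. \cite{tahavib} found a stabilizing vibrational effect that direct averaging misses. Passively stable flyers have been built using air dampers \cite{teoh}, a jellyfish-like arrangement of wings \cite{ristroph} and self-excited actuation \cite{yang}. Gissler and Breuer \cite{gissler} showed that faster flapping can make a statically unstable flyer statically stable. These studies concern particular strokes and flight conditions. We know of no earlier description of everything that open-loop flapping can achieve.

Related questions have been answered for other systems. Parts can be oriented up to symmetry without sensors \cite{erdmann}, \cite{goldberg}. In ensemble control one input steers a continuum of systems \cite{li}. The closest results to ours are those of Agrachev and Sarychev \cite{as1}, \cite{as2}, who approximate arbitrary flows by the flows of driftless systems with a rich enough Lie algebra, including examples on the sphere; see also \cite{ak}. Their theorems do not apply directly to flight. Gravity enters only through the drift, and the controls can neither reverse it nor strengthen it. Moreover, every wing motion is damped by the air.

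We overcome this with a cycle of four operations. Rapid flapping erases the momentum of the vehicle. A very short fall creates a momentum proportional to $\Gamma$. A sequence of wing loops amplifies this momentum and gives it a chosen direction and sign. The vehicle then coasts. The third operation rests on the fact that the gyroscopic coupling between wings and torso is a connection with holonomy group $SL(3,\R)$.

The results concern quasi-steady aerodynamics and prescribed joint angles with no bound on speed. They are as follows.
\begin{itemize}
\item Under conditions (H1)--(H4) on the aerodynamic law, an amplification condition (F) holds for all small air densities. For a translational blade element model, (H1)--(H4) hold and (F) holds at every density, with finitely many pitch inertias excepted (Theorem \ref{thm:amp}).
\item Under these conditions, symmetry is the only obstruction to tracking a flow on $SE(3)$ in open loop. Every smooth law that sets the body velocity as a function of time and $\Gamma$ is reproduced by a stroke, in real time and to any accuracy (Theorem \ref{thm:main}).
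\item Under the same conditions, every periodic manoeuvre is approximated by an open-loop flight that is almost globally attracting modulo the symmetry, at any prescribed exponential rate. The exceptional set has the least dimension that topology allows (Theorem \ref{thm:stable}).
\item Condition (F) cannot be dropped. For strongly monotone drag in a dense fluid, open-loop righting takes a minimum time, however fast the wings move (Theorem \ref{thm:dense}).
\end{itemize}

Section II describes the vehicle and the hypotheses. Section III treats amplification and the emulation of feedback. Section IV treats stable flight and dense fluids, and Section V concludes. The holonomy, blade element and Lie bracket computations are collected in the Appendix.

\section{The vehicle and its aerodynamics}

\subsection{Description}
As in \cite{kadam}, two rigid wings are attached by spherical joints at the center of mass of a rigid torso. The torso has a positive definite inertia tensor $I_B$. We assume that neither wing lies in a line through the joint, and that the first moments of the wings about the joint have the same nonzero length, as they do for mirror-image wings.

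The \emph{shape} $s\in SO(3)\times SO(3)$ records the orientations of the wings relative to the torso. Joint limits confine it to an open set $S$, which may be arbitrarily small. Open-loop flight means that $s(t)$ is a prescribed function of time, as if the wings were driven by a cam. The joint torques are whatever this motion requires.

\subsection{Configuration space and reduced equations}
The configuration space is $SE(3)\times S$. Except for the pose and $p$, all vectors and tensors are written in the torso frame.

\medskip\noindent
\begin{tabularx}{\linewidth}{>{$}r<{$} @{${}\quad{}$} X}
h=(R,r) & Pose of the torso;\\
\xi=(\omega,v) & Its body velocity $h^{-1}\dot h\in\mathfrak{se}(3)$;\\
w=(w_L,w_R) & Angular velocities of the wings relative to the torso, $\dot s_i=\widehat w_i s_i$, where $\widehat xy=x\times y$;\\
q_i,\ \Sigma_i & Moments $\int y\,dm$ and $\int yy^T dm$ of wing $i$ about the joint;\\
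J_i & Its inertia tensor $(\tr\Sigma_i)I-\Sigma_i$;\\
m,\ c & Total mass, and center of mass $(q_L+q_R)/m$;\\
\mu=(\Pi,P) & Total angular momentum about $c$, and total linear momentum;\\
p,\ \Gamma & Upward vertical vector of length $g$, and the advected vector $R^Tp$;\\
\rho>0 & Density of the air.
\end{tabularx}
\medskip

The momenta are
\begin{equation}\label{eq:mom}
\Pi=J(s)\omega+k(s,w),\qquad P=m(v+\omega\times c+\dot c),
\end{equation}
where
\begin{align*}
J&=I_B+J_L+J_R-m(|c|^2I-cc^T),\\
k&=J_Lw_L+J_Rw_R-m\,c\times\dot c .
\end{align*}
Thus $\mu=\mathbb I(s)\xi+\mu_0(s,w)$, where $\mathbb I(s)$ is invertible and $\mu_0=(k,m\dot c)$ is linear in $w$. Let $\rho\,\Phi(s,\mu,w)$ be the aerodynamic torque about $c$ together with the aerodynamic force. Balance of momentum gives
\begin{align}\label{eq:dyn}
\begin{split}
\dot\mu&=N(s,\mu,w)-(0,m\Gamma),\\
\dot\Gamma&=\Gamma\times\omega,\qquad \dot h=h\,\xi,
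\end{split}
\end{align}
where $N=(\Pi\times\omega,\,P\times\omega)+\rho\,\Phi$ and $\xi$ is found from (\ref{eq:mom}). These are the Euler--Poincar\'e, advection and reconstruction equations for the vehicle of \cite{kadam}. We have written them about the center of mass and kept the inertial coupling between translation and wing rotation.

The system is invariant under left multiplication of $h$ by
$$G=\{(R,r)\in SE(3): Rp=p\}\cong SE(2)\times\R .$$
The quotient $G\backslash SE(3)$ is the sphere $\mathcal O=\{|\Gamma|=g\}$. We write $d$ for a left-invariant Riemannian distance on $SE(3)$, and use the kinetic inner product
$$\langle\mu,\mu'\rangle_s=\Pi\cdot J(s)^{-1}\Pi'+P\cdot P'/m .$$

\subsection{Aerodynamic forces}
We assume throughout that $\Phi$ is \emph{quasi-steady}: it is $C^1$ in $(s,\mu,w)$ and positively homogeneous of degree two in $(\mu,w)$. Then $N$ has the same properties. The stability derivatives with the torso at rest are
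$$L(s,w)=D_\mu\Phi\big(s,\mu_0(s,w),w\big).$$
Fix a shape $s_0\in S$ and put $\bar L(w)=L(s_0,w)+L(s_0,-w)$. The following conditions involve this one shape only.

\begin{itemize}
\item[(H1)] \emph{Thrust.} Every vector of $\R^6$ is a finite sum of vectors $\Phi(s_0,0,w)$.
\item[(H2)] \emph{Damping.} For some $w$, all eigenvalues of $\bar L(w)$ have negative real part.
\item[(H3)] \emph{Coupling.} For some $w$ and $P$, the torque component of $\bar L(w)(0,P)$ is nonzero.
\item[(H4)] \emph{Drag.} $\langle\Phi(s_0,\mu,0),\mu\rangle_{s_0}<0$ for all $\mu\ne0$.
\end{itemize}

Condition (H2) describes damping by flapping, of the kind measured in \cite{hedrick}. Condition (H3) says that a relative wind can turn the vehicle. Since (H1) is an open condition, we fix a connected open neighbourhood $U\subset S$ of $s_0$ at all of whose points it holds. A \emph{stroke} is a smooth curve $[0,T]\to U$ that is constant near both ends.

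Our main example is the translational \emph{blade element model}. The wings are flat, with right-handed frames $(e_i,t_i,n_i)$ along the span, chord and normal, and
$$q_i=q\,e_i,\qquad \Sigma_i=I_f\,e_ie_i^T+I_p\,t_it_i^T .$$
Here $q>0$, and $I_p>0$ is the pitch inertia. Each wing carries finitely many elements, at least two, with areas $a_j>0$ at distinct points $y_j=r_je_i$, $r_j>0$. Let $V_j$ be the velocity of element $j$ projected onto $e_i^\perp$. The element feels the force $\rho a_j\varphi(V_j)$, where
\begin{equation}\label{eq:blade}
\varphi(V)=-\tfrac12|V|\big(C_D(\alpha)V+C_L(\alpha)\,e_i\times V\big)
\end{equation}
and $\alpha$ is the angle from $t_i$ to $V$. The coefficients are smooth and $\pi$-periodic, $C_D$ is even and positive, $C_L$ is odd, and $C_L'(0)\ge0$. The trigonometric fits of \cite{wang} have this form. The torso may feel a drag $-\rho a_B|v|v$ at its center of mass, with $a_B\ge0$. For $s_0$ we take any shape at which the spans are neither parallel nor perpendicular.

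\subsection{Monodromy of a wing loop}
Along a piecewise smooth loop in $U$ based at $s_0$, consider the equation $\dot y=D_\mu N(s,\mu_0,w)\,y$ for $y=(y_\Pi,y_P)$. Explicitly,
\begin{equation}\label{eq:lin}
\dot y=\big(k\times J^{-1}y_\Pi,\ m\dot c\times J^{-1}y_\Pi\big)+\rho L(s,w)\,y .
\end{equation}
The right side is positively homogeneous of degree one in $w$. The monodromy matrix therefore depends only on the oriented loop, which can be parametrized as a stroke. These matrices form a semigroup $\mathcal M\subset GL(6,\R)$.

The first term of (\ref{eq:lin}) is linear in $w$. Hence the loop that moves with velocity $w$ for a time $\tau$ and then retraces its path has monodromy
\begin{equation}\label{eq:short}
I+\tau\rho\,\bar L(w)+o(\tau).
\end{equation}
Our last condition asks for a loop that amplifies.

\begin{itemize}
\item[(F)] Some $M\in\mathcal M$ has a simple eigenvalue $-\beta<-1$ whose modulus exceeds that of all its other eigenvalues. Its right and left eigenvectors $e$ and $\ell$, normalized by $\ell e=1$, satisfy:

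(i) the $\Pi$-components of the vectors $M'e$, $M'\in\mathcal M$, span $\R^3$;

(ii) $\ell M''(0,P)\neq0$ for some $M''\in\mathcal M$ and $P\in\R^3$.
\end{itemize}

\section{Amplification, symmetry and emulation of feedback}

\subsection{Existence of an amplifying loop}

\begin{theorem}\label{thm:amp}
(a) If (H1) and (H3) hold, there is $\rho_0>0$ such that (F) holds for all $0<\rho<\rho_0$.

(b) The blade element model satisfies (H1)--(H4). With its other data fixed, and for all but finitely many $I_p$, it satisfies (F) for every $\rho>0$.
\end{theorem}

\begin{proof}
(a) For $\rho=0$ the monodromy of (\ref{eq:lin}) is
$$\begin{bmatrix}H&0\\ *&I\end{bmatrix},$$
where $H$ is the holonomy of the connection $\dot y_\Pi=\widehat kJ^{-1}y_\Pi$. By Appendix A, every $H\in SL(3,\R)$ comes from a loop in $U$. Let $M$ belong to a loop with $H=\operatorname{diag}(-4,-\frac12,\frac12)$. Let $M_1,M_2,M_3$ belong to loops whose holonomies are the three cyclic permutation matrices.

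At $\rho=0$, the matrix $M$ has the simple dominant eigenvalue $-4$. The $\Pi$-components of the $M_je$ form a basis of $\R^3$. The restrictions of the $\ell M_j$ to $\{P=0\}$ are linearly independent. For these four fixed loops and small $\rho$, the dominant eigenvalue remains simple, real and below $-1$, and both independence properties persist. This gives (F)(i).

For (F)(ii), consider the $\mathcal M$-invariant subspace
$$\mathcal N=\{y:\ \ell M''y=0\text{ for all }M''\in\mathcal M\}.$$
It meets $\{P=0\}$ only at the origin. If (ii) failed, $\mathcal N$ would contain $\{\Pi=0\}$ and would therefore equal it. But by (\ref{eq:short}) and (H3), the subspace $\{\Pi=0\}$ is not invariant when $\rho>0$.

(b) Conditions (H1)--(H4) are verified in Appendix C. Consider loops in which each wing turns only about its own span. With the torso at rest all the $V_j$ vanish, and $D\varphi(0)=0$. So $L=0$ along these loops, and their monodromies do not depend on $\rho$. By Appendix B they realize every $H\in SL(3,\R)$, for all but finitely many $I_p$. The proof of (a) then applies for every $\rho>0$.
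\end{proof}

\textit{Remark 1}: Part (b) uses the fact that the translational model assigns no force to pitching about the span. Part (a) does not. Also, (F) involves only finitely many loops, so at any given density it survives sufficiently small rotational forces.

\subsection{Attainable moves}
We regard $h$ as a $4\times4$ matrix and let $p$ be arbitrary. The state $x=(h,\Gamma,\mu)$ then ranges over a Euclidean space.

A \emph{move} of duration $T\ge0$ between two given shapes consists of a $C^1$ end map, defined on an open set of states, and a continuous pose path $h(t,x)$, continued as a constant for $t\ge T$. Every stroke generates a move through (\ref{eq:dyn}). Moves with the same end shapes \emph{converge} if their durations converge, their end maps converge in $\Cloc$, and their pose paths converge uniformly in $t\geq 0$ and locally uniformly in $x$. Each compact subset of the limit domain is required to lie in all but finitely many of the domains.

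A move is \emph{attainable} if it is a limit of moves generated by strokes. Concatenations of attainable moves are attainable, and so are their limits, by a diagonal argument. An attainable move of duration zero is called \emph{instantaneous}.

We use two standard consequences of Gronwall's inequality, applied to an equation and to its variational equation. Let $Y(t,x)$ and $D_xY$ be continuous.
\begin{itemize}
\item \emph{Continuous dependence.} If $\int\|Y_n-Y\|_{C^1(K)}\,dt\to0$ for every compact $K$, the flows converge in $\Cloc$, uniformly in time.
\item \emph{Product formula.} Suppose $\Psi_{t,\tau}(x)=x+\tau Y(t,x)+o(\tau)$ in $\Cloc$, uniformly in $t$. Then the compositions of these maps along a partition of step $\tau$ converge to the flow of $Y$ in $\Cloc$, uniformly over the partition points.
\end{itemize}
Both hold on the open set where the flow of $Y$ exists. By the first, the move generated by any smooth arc in $U$ is attainable, since the arc can be slowed to rest near its ends.

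Part (a) of the next lemma is a form of the known effect of fast small oscillations \cite{bullo}, \cite{bressan}. Part (d) takes the place of the sensor.

\begin{lemma}\label{lem:moves}
Assume (H1), (H2) and (F). There is a vector $a\neq0$ such that the following maps, which leave $h$ and $\Gamma$ unchanged, are instantaneous moves:
\begin{itemize}
\item[(a)] $\mu\mapsto\mu+b$ for any $b\in\R^6$, at any shape in $U$;
\item[(b)] $\mu\mapsto M'\mu$ for any $M'\in\mathcal M$, at $s_0$;
\item[(c)] $\mu\mapsto0$, at $s_0$;
\item[(d)] $\mu\mapsto\kappa\,(a\cdot\Gamma)\,M'e$ for any $\kappa\in\R$ and $M'\in\mathcal M$, at $s_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\chi$ be smooth and nondecreasing on $[0,1]$, zero near $0$ and constant near $1$, with $\int\chi'^2=1$. For large $\lambda$, move the wings along
$$s(t)=\exp\big(\lambda^{-1}\chi(\lambda^2t)\,\widehat w\big)\,s,\qquad 0\le t\le\lambda^{-2}.$$
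In the time $\theta=\lambda^2t$, homogeneity gives
$$\frac{d\mu}{d\theta}=N\big(s(t),\mu/\lambda,\chi'w\big)-\lambda^{-2}(0,m\Gamma).$$
As $\lambda\to\infty$ this field tends to $\chi'^2\rho\,\Phi(s,0,w)$ in $\Cloc$. The fields for $h$ and $\Gamma$ are $O(1/\lambda)$. Now retrace the arc in time $1/\lambda$. The speed of this return is bounded, so its end map tends to the identity. In the limit $\rho\,\Phi(s,0,w)$ has been added to $\mu$. By (H1), finitely many such moves add any $b$.

(b) First let $s(t)$ be any stroke and $b(t)$ any continuous function. Follow $s$ on $[t,t+\tau]$, add $\tau b(t)$ to $\mu$ using (a), and repeat. By the product formula, the move generated by (\ref{eq:dyn}) with $b(t)$ added to $\dot\mu$ is attainable.

Now let $\sigma(\theta)$, $0\le\theta\le1$, be a closed stroke with velocity $w(\theta)$ and monodromy $M'$. Put $\nu(\theta)=\mu_0(\sigma,w)$, which vanishes at both ends. With $\theta=\lambda t$, use the stroke $\sigma(\lambda t)$ and
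$$b=\lambda^2\big(\nu'-N(\sigma,\nu,w)\big).$$
Write $\mu=\lambda\nu+y$. Then $\xi=\mathbb I^{-1}y$ and
\begin{align*}
\frac{dy}{d\theta}={}&\lambda\big[N(\sigma,\nu+y/\lambda,w)-N(\sigma,\nu,w)\big]\\
&-\lambda^{-1}(0,m\Gamma).
\end{align*}
Since $N$ is $C^1$, this field tends in $\Cloc$ to that of (\ref{eq:lin}). The fields for $h$ and $\Gamma$ are $O(1/\lambda)$. The limit move is $\mu\mapsto M'\mu$.

(c) By (H2) and (\ref{eq:short}), some element of $\mathcal M$ has spectral radius less than one. Apply (b) to its powers and pass to the limit.

(d) Define $a$ by $a\cdot P=\ell M''(0,P)$, with $M''$ from (F)(ii). Apply (c), and then hold the wings still for a time $\tau$. As $\tau\to0$, the change in $(h,\Gamma)$ tends to zero and $\mu/\tau\to(0,-m\Gamma)$, both in $\Cloc$. Next apply (b) with the matrix $M'M^nM''$, and choose $\tau=\tau_0\beta^{-n}$. Since $(-\beta)^{-n}M^n\to e\,\ell$, the final momentum tends to
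$$\mp\,m\tau_0\,(a\cdot\Gamma)\,M'e$$
as $n\to\infty$ through even or odd values. The number $\tau_0\ge0$ is arbitrary.
\end{proof}

\subsection{Emulation of feedback}
A \emph{gravity feedback law} is a smooth map $u=(u_\omega,u_v):[0,T]\times\R^3\to\mathfrak{se}(3)$. A vehicle that could measure $\Gamma$ and set its own velocity would execute it by
\begin{equation}\label{eq:law}
\dot h_u=h_u\,u(t,\Gamma_u),\qquad\dot\Gamma_u=\Gamma_u\times u_\omega(t,\Gamma_u).
\end{equation}
These solutions exist on all of $[0,T]$, because $|\Gamma_u|$ is constant.

\begin{theorem}\label{thm:main}
Assume (H1), (H2) and (F). Let $u$ be a gravity feedback law on $[0,T]$, let $K\subset\R^3\times\R^6$ be compact, and let $\varepsilon>0$. There is a stroke of duration $T$ from $s_0$ to $s_0$ with the following properties. Every solution of (\ref{eq:dyn}) with $(\Gamma(0),\mu(0))\in K$ exists on $[0,T]$ and satisfies
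$$d\big(h(t),h_u(t)\big)<\varepsilon\qquad(0\le t\le T),$$
where (\ref{eq:law}) starts from the same $h$ and $\Gamma$. Taking $h(0)=I$, the end map is within $\varepsilon$ of $(h_u(T),\Gamma_u(T),0)$ in $C^1(K)$.

Conversely, fix $p\neq0$. Suppose that a sequence of strokes, applied from rest, gives motions that converge pointwise to the flow of a smooth time-dependent vector field on $SE(3)$. Then this flow commutes with $G$ and is given by a gravity feedback law.
\end{theorem}

\begin{proof}
Identify a time-independent law with its vector field (\ref{eq:law}) in the variables $(h,\Gamma)$. Let $\mathfrak L$ be the set of such laws $u$ for which the following move is attainable, for all $\kappa\in\R$ and all positive durations: follow the flow of $\kappa u$ and finish with $\mu=0$.

Suppose that $\mu\mapsto\kappa\,\mathbb I(s_0)u(\Gamma)$ is instantaneous for every $\kappa$. Apply this move, hold the wings still for a time $\tau$, and apply Lemma \ref{lem:moves}(c). The effect on $(h,\Gamma)$ is $\mathrm{id}+\tau\kappa u+o(\tau)$ in $\Cloc$, and the pose moves by $O(\tau)$ during the step. The product formula gives $u\in\mathfrak L$. Hence, by Lemma \ref{lem:moves}(c) and (a), $\mathfrak L$ contains all constant laws. By Lemma \ref{lem:moves}(d) it contains the laws
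$$(a\cdot\Gamma)\,\zeta,\qquad\zeta=\mathbb I(s_0)^{-1}M'e,\quad M'\in\mathcal M .$$
The angular parts of these $\zeta$ span $\R^3$, by (F)(i).

Let $u_1,u_2\in\mathfrak L$. Following $2u_1$ and then $2u_2$, each for a time $\tau/2$, gives $\mathrm{id}+\tau(u_1+u_2)+o(\tau)$. Following $u_1,u_2,-u_1,-u_2$, each multiplied by $4/\sqrt\tau$ and each for a time $\tau/4$, gives $\mathrm{id}+\tau[u_1,u_2]+o(\tau)$. During these steps the pose moves by $O(\sqrt\tau)$. By the product formula, $\mathfrak L$ is a Lie algebra.

By Appendix D, $\mathfrak L$ now contains every polynomial law. Polynomials are dense in $\Cloc$, so $\mathfrak L$ contains every smooth law. Freezing time on short intervals and using the product formula once more handles laws that depend on $t$.

The approximating strokes have durations that only tend to $T$. To obtain exactly $T$, speed up the law so that it takes the time $T-\delta$, and fill the remainder with an initial pause. The resulting error vanishes with $\delta$. The estimates do not depend on $h(0)$, because both (\ref{eq:dyn}) and (\ref{eq:law}) are left-invariant in $h$ when $\Gamma(0)$ is given.

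For the converse, the motion from rest under any stroke satisfies $h(t;zh_0)=z\,h(t;h_0)$ for $z\in G$. The limit flow does too. Its body velocity is therefore a $G$-invariant function on $SE(3)$, that is, a smooth function of $t$ and $\Gamma\in\mathcal O$.
\end{proof}

\textit{Remark 2}: For a constant law $u\equiv\zeta$, only the moves of Lemma \ref{lem:moves}(a) depend on $\zeta$. Write each coordinate vector of $\R^6$, and its negative, as a sum of vectors $\rho\,\Phi(s_0,0,w_j)$. Any $b$ is then obtained by multiplying the $w_j$ by nonnegative factors that are continuous in $b$. So for $\zeta$ in a compact set, the strokes can be chosen to depend continuously on $\zeta$, with a common duration and a uniform error.

Since $K$ may contain vectors $\Gamma$ of different lengths, one stroke serves a whole range of values of $g$. Controllers with memory can also be imitated. Suppose a controller observes $\Gamma$, the body velocity and the joints, and the vehicle is released from rest. The closed-loop motion then has the form $h(0)\,\mathcal H(t,\Gamma(0))$.

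\begin{corollary}
Assume (H1), (H2) and (F). Let $\mathcal H:[0,T]\times\mathcal O\to SE(3)$ be continuous with $\mathcal H(0,\cdot)=I$, and let $\varepsilon>0$. There is a stroke under which the motions from rest satisfy
$$d\big(h(t),\,h(0)\mathcal H(t,\Gamma(0))\big)<\varepsilon\qquad(0\le t\le T)$$
for all $\Gamma(0)\in\mathcal O$ outside a set of area less than $\varepsilon$.
\end{corollary}

\begin{proof}
For small $\eta$, cover all but an area less than $\varepsilon$ by finitely many disjoint closed caps $D_i$, with centers $\Gamma_i$ and angular radii below $\eta$. Approximate $\mathcal H(\cdot,\Gamma_i)$ by smooth curves $\mathcal H_i=(R_i,r_i)$ equal to $I$ on $[0,2\eta]$. Two generic curves in the three-dimensional space $[0,T]\times\mathcal O$ do not meet. We may therefore assume that the points $R_i(t)^T\Gamma_i$ are distinct at each time.

For $t\geq\eta$, let $u=\mathcal H_i^{-1}\dot{\mathcal H}_i$ near $R_i(t)^T\Gamma_i$. A small enough cap about $\Gamma_i$ then moves rigidly with its center. For $t\le\eta$ and $\Gamma\in D_i$, let $u_v=0$ and $u_\omega=\psi(t)\,\Gamma_i\times\Gamma$, where $\psi\ge0$ is a large bump function supported in $(0,\eta)$. This shrinks $D_i$ into the small cap, and turns the torso by less than $\eta$. Extend $u$ smoothly. By uniform continuity of $\mathcal H$, its flow has the required property when $\eta$ is small. Apply Theorem \ref{thm:main}.
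\end{proof}

\section{Stable flight without sensors}

\subsection{Almost global stabilization of manoeuvres}
Fix $g>0$. A \emph{periodic manoeuvre} is a smooth curve $h_d:\R\to SE(3)$ with $h_d(t+T)=z\,h_d(t)$ for some $T>0$ and $z\in G$. Examples are hover in any attitude, steady climbing turns and repeated loops.

\begin{theorem}\label{thm:stable}
Assume (H1), (H2), (H4) and (F). Let $h_d$ be a periodic manoeuvre, and let $\varepsilon,\gamma>0$. There is a smooth $T$-periodic wing motion in $U$ with the following properties.

(i) System (\ref{eq:dyn}) has a solution with $(\Gamma_*,\mu_*)$ periodic, $h_*(t+T)=z\,h_*(t)$, and $d(h_*(t),h_d(t))<\varepsilon$ for all $t$.

(ii) Every solution starting at time $0$ exists for all $t\ge0$. There is a closed $C^1$ submanifold $W\subset\mathcal O\times\R^6$ of codimension two such that, whenever $(\Gamma(0),\mu(0))\notin W$, some $z'\in G$ satisfies
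$$d\big(h(t),z'h_*(t)\big)+|\mu(t)-\mu_*(t)|=O(e^{-\gamma t}).$$
\end{theorem}

\begin{proof}
\emph{The ideal return map.} Let $(\omega_d,v_d)$ and $\Gamma_d$ be the body velocity and advected vector of $h_d=(R_d,r_d)$. Take the law
$$u_\omega=\omega_d+3\gamma g^{-2}\,\Gamma_d\times\Gamma,\qquad u_v=v_d .$$
Under (\ref{eq:law}), the vector $R_d\Gamma$ moves along a meridian towards $p$. Its angle $\vartheta$ from $p$ obeys $\dot\vartheta=-3\gamma\sin\vartheta$.

Let $\theta$ range over a small fixed closed ball $\mathcal B$ about $0$ in the Lie algebra of $G$. After the law $u$, apply a trim that multiplies $h$ on the right by $\exp\zeta_\theta$, where $\zeta_\theta=\mathrm{Ad}_{h_d(0)^{-1}}\theta$. The trim rotates $\Gamma$ about $\Gamma_d(0)$. Let $y$ be a complex stereographic coordinate on $\mathcal O$, equal to $0$ at $\Gamma_d(0)$ and to $\infty$ at the antipode. The law and the trim together give the map
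\begin{equation}\label{eq:ideal}
(y,\mu)\mapsto(\lambda_\theta\,y,\,0),\qquad|\lambda_\theta|=e^{-3\gamma T}.
\end{equation}

\emph{The stroke.} While the wings pause at $s_0$, condition (H4) and homogeneity show that $E=\langle\mu,\mu\rangle_{s_0}$ obeys
$$\dot E\le-c_1E^{3/2}+c_2E^{1/2},\qquad c_1>0 .$$
So a pause of length at least $\delta/2$ brings every momentum into a ball whose radius depends only on $\delta$.

Given $\eta>0$, choose $\delta$ so small that pauses shorter than $2\delta$ are $\eta$-close to the identity in $C^1$ on $\{|\mu|\le1\}$, and that $h_d$ varies by less than $\eta$ over times $4\delta$. One period consists of three parts: a pause; a stroke from Theorem \ref{thm:main} for $u$, sped up to take the time $T-2\delta$; and a stroke from Remark 2 for the constant law $\zeta_\theta/\delta$ over the time $\delta$. The pause fills the remaining time, which lies between $\delta/2$ and $2\delta$. Both strokes are chosen accurate on a ball containing all momenta that can occur after the pause.

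The return map $F_\theta$ is then defined on all of $\mathcal O\times\R^6$, takes values in $\{|\mu|<1\}$, and is continuous in $\theta$. On $\{|\mu|\le1\}$ it is $O(\eta)$-close to (\ref{eq:ideal}) in $C^1$. The constant does not depend on $\delta$ or $\theta$.

\emph{Its dynamics.} For small $\eta$, the map $F_\theta$ sends
$$Z_+=\{|y|\le1,\ |\mu|\le1\}$$
into itself with Lipschitz constant at most $e^{-2\gamma T}$. Its fixed point $(\Gamma_\theta,\mu_\theta)$ is continuous in $\theta$ and lies within $O(\eta)$ of $(\Gamma_d(0),0)$.

On $Z_-=\{|1/y|\le1,\ |\mu|\le1\}$, the map is a small $C^1$ perturbation of a linear map that expands $1/y$ and annihilates $\mu$. By the stable manifold theorem for such perturbations \cite[Sec.~5]{hps}, the points whose forward orbits stay in $Z_-$ form a $C^1$ graph over $\{|\mu|\le1\}$. Every other orbit in $Z_-$ enters $Z_+$.

Let $W$ be the preimage of this graph under $F_\theta$. As a flow map, $F_\theta$ is a local diffeomorphism. Hence $W$ is a closed $C^1$ submanifold of codimension two. All orbits outside $W$ converge to the fixed point at the rate $e^{-2\gamma nT}$.

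\emph{Removal of the drift.} Choose poses $h_\theta$, continuous in $\theta$ and within $O(\eta)$ of $h_d(0)$, with advected vector $\Gamma_\theta$. The solution starting at $(h_\theta,\Gamma_\theta,\mu_\theta)$ has $h(T)=z_\theta h_\theta$. Here $z_\theta\in G$, because $\Gamma$ returns to its initial value. The ideal final pose is
$$h_d(T)\exp\zeta_\theta=z\exp(\theta)\,h_d(0),$$
so $\log(z^{-1}z_\theta)=\theta+O(\eta)$. By Brouwer's theorem, the map $\theta\mapsto\theta-\log(z^{-1}z_\theta)$ has a fixed point in $\mathcal B$. There $z_\theta=z$ and $\theta=O(\eta)$. We use this value of $\theta$. The distance $d(h_*(t),h_d(t))$ is then $T$-periodic and $O(\eta)$, which proves (i).

\emph{Convergence of the pose.} Outside $W$, the increments $h(nT)^{-1}h((n+1)T)$ converge to the increment of $h_*$ at the rate $e^{-2\gamma nT}$. Conjugation by $h_*(nT)$ or its inverse magnifies errors by $O(n)$. Hence $h(nT)h_*(nT)^{-1}$ converges to some $z'$, and
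$$d\big(h(nT),z'h_*(nT)\big)=O(n^2e^{-2\gamma nT}).$$
Since $\Gamma-\Gamma_*\to0$, we have $z'\in G$. Lipschitz dependence on initial data over one period gives (ii).
\end{proof}

\textit{Remark 3}: Continuous feedback cannot lower the dimension of the exceptional set. The argument is that of Bhat and Bernstein \cite{bhat}. Consider any forward complete, locally Lipschitz, $T$-periodic system on $\mathcal O\times\R^6$. If the basin of an asymptotically stable periodic orbit contained a sphere $\mathcal O\times\{\mu\}$, the flow would deform that sphere into a small ball, which is impossible. So the complement of the basin projects onto $\R^6$ and has Hausdorff dimension at least six, the dimension of $W$.

\subsection{A speed limit in dense fluids}
Call $\Phi$ \emph{strongly monotone} if it is defined for all shapes and, for some $c_0>0$ and all arguments,
\begin{equation}\label{eq:mono}
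\langle y,D_\mu\Phi(s,\mu,w)\,y\rangle_s\le-c_0(|\mu|+|w|)\,\langle y,y\rangle_s .
\end{equation}

\begin{theorem}\label{thm:dense}
Let $\Phi$ be strongly monotone. There are $\rho_1$ and $C$ such that, for $\rho\ge\rho_1$ and every stroke, any two motions from rest satisfy
$$|\Gamma_1(t)-\Gamma_2(t)|\ge\big(2-\cosh(C\sqrt g\,t)\big)\,|\Gamma_1(0)-\Gamma_2(0)| .$$
In particular, the first assertion of Theorem \ref{thm:main} fails.
\end{theorem}

\begin{proof}
Put $y=\mu_1-\mu_2$, $\Delta=|\Gamma_1-\Gamma_2|$ and $\Theta=|\mu_1|+|\mu_2|+|w|$. Write $|y|_s^2=\langle y,y\rangle_s$. The gyroscopic terms of $N$ and the variation of the inner product contribute at most $C_1\Theta|y|_s^2$ to $\frac{d}{dt}|y|_s^2$. Integrating (\ref{eq:mono}) along the segment from $\mu_2$ to $\mu_1$ shows that the aerodynamic term contributes at most $-c_1\rho\,\Theta|y|_s^2$, with $c_1>0$. For $\rho\ge C_1/c_1$ only gravity can increase $|y|_s$, and $\frac{d}{dt}|y|_s\le\sqrt m\,\Delta$.

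Since $\omega_1-\omega_2=J^{-1}y_\Pi$, the advection equation gives $|\dot\Delta|\le C_2\,g|y|_s$. As $y(0)=0$,
$$|\dot\Delta(t)|\le C^2g\int_0^t\Delta .$$
This gives first $\Delta(t)\le\Delta(0)\cosh(C\sqrt g\,t)$, and then the stated lower bound. On the other hand, a gravity feedback law can bring two vectors $\Gamma$ arbitrarily close together in an arbitrarily short time.
\end{proof}

\textit{Remark 4}: Both regimes occur for a single vehicle. Take the blade element model with $C_L=0$ and $C_D$ constant, so that $D\varphi$ is negative semidefinite. Add a small drag $-\epsilon|V|V$ per unit area over the surfaces of all three bodies, where $V$ is the local velocity. Conditions (H1)--(H4) are open, so they persist. The left side of (\ref{eq:mono}) is at most $-\epsilon\int|V|\,|V_y|^2\,dS$, where $V_y$ is the rigid velocity field with momentum $y$. This integral is positive when $(\mu,w)$ and $y$ are nonzero, so (\ref{eq:mono}) follows by compactness and homogeneity. This vehicle can emulate every gravity feedback law in a light fluid, but not in a dense one.

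\section{CONCLUSIONS and FUTURE WORK}
For a quasi-steady flapping vehicle satisfying (H1), (H2) and (F), the symmetry group determines exactly which flows on $SE(3)$ can be tracked without sensors. A stroke cannot respond to position or heading, but it can produce any smooth kinematic response to the advected vector. With (H4), it can also stabilize a flight close to any periodic manoeuvre, up to position and heading, from all initial states outside a set of the least possible dimension.

These are existence results. The strokes come from nested limits and can be extremely fast, and we have given no bound on speed, torque or power. An amplifying loop also amplifies disturbances that act within a period. It would be useful to know the least wing speed that achieves a given accuracy. Condition (F) can be tested on a given design by integrating the linear equation (\ref{eq:lin}). Added mass and wake memory lie outside the model, and we do not know whether the results extend to them.

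\section*{APPENDIX}

Appendices A and B use the following facts about a linear connection over a connected manifold \cite[Chs.~II, III]{kn}. Contractible loops give a connected normal Lie subgroup of the holonomy group. Its Lie algebra is spanned by the curvature operators at all points, transported to the base point. For a real-analytic connection this algebra is also spanned by the curvature and its covariant derivatives at the base point, so it is unchanged when the base is shrunk.

For $J$ positive definite, put $\mathfrak k(J)=\{\widehat xJ^{-1}:x\in\R^3\}$. This is the copy of $\mathfrak{so}(3)$ that preserves $\Pi\cdot J^{-1}\Pi$. Up to scale it preserves no other quadratic form, and any two independent elements generate it. As a $\mathfrak k(J)$-module, $\mathfrak{sl}(3,\R)$ is the sum of $\mathfrak k(J)$ and an irreducible five-dimensional module, which is not a subalgebra.

\subsection{Holonomy of the gyroscopic connection}
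We show that the connection $\dot\Pi=\widehat kJ^{-1}\Pi$ has holonomy group $SL(3,\R)$ over $U$. It is trace free, and it is analytic on all of $SO(3)\times SO(3)$, where we ignore the joint limits.

Regard $k=\int y\times dy\,dm-m\,c\times dc$ as a one-form with values in $\R^3$. Put $\Sigma=\Sigma_L+\Sigma_R-mcc^T$. This is the central second moment of the wings together with a point mass at the joint, so it is positive semidefinite of rank at least two. For $w_L=w_R=x$ we get $k=((\tr\Sigma)I-\Sigma)x$. Hence $k$ is onto, and $\ker k$ is an analytic distribution of rank three.

\emph{Step 1: on a dense open set, the values of $dk$ on $\ker k$ span at least a plane.} By analyticity it suffices to find one such shape. The identity $(x\times y)\times(x'\times y)=yy^T(x\times x')$ gives
\begin{align*}
\tfrac12\,dk(w,w')={}&\Sigma_L(w_L\times w_L')+\Sigma_R(w_R\times w_R')\\
&-m\,\dot c\times\dot c' ,
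\end{align*}
where $\dot c$ and $\dot c'$ correspond to $w$ and $w'$. Choose a shape with $q_R=-q_L$. Then $c=0$, and $\ker k$ consists of the velocities $(J_L^{-1}x,-J_R^{-1}x)$. On two of these,
$$\tfrac12\,dk=\Big(\frac{\Sigma_LJ_L}{\det J_L}+\frac{\Sigma_RJ_R}{\det J_R}\Big)(x\times x')-m\,\dot c\times\dot c' .$$
Each $\Sigma_iJ_i$ is positive semidefinite, and its kernel is at most a line perpendicular to $q_i$. After turning one wing about $q_L$ if necessary, the matrix in parentheses is positive definite. The last term is parallel to $q_L$, since $\dot c$ and $\dot c'$ are perpendicular to $q_L$. So the values of $dk$ project onto $\R^3/\R q_L$.

\emph{Step 2: either the holonomy algebra is $\mathfrak{sl}(3,\R)$, or $J/\tr J$ is constant.} On $\ker k$ the curvature equals $\widehat{dk}\,J^{-1}$. By Step 1 there is a ball $U'\subset U$ at whose points the holonomy algebra contains $\mathfrak k(J(s))$. If the algebra is not $\mathfrak{sl}(3,\R)$, it equals $\mathfrak k(J(s))$ throughout $U'$. Parallel transport in $U'$ then preserves $\Pi\cdot J^{-1}\Pi$ up to a factor independent of $\Pi$. But along parallel transport,
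$$\frac{d}{dt}\big(\Pi\cdot J^{-1}\Pi\big)=\Pi\cdot\frac{dJ^{-1}}{dt}\,\Pi .$$
Hence $dJ^{-1}/dt$ is a multiple of $J^{-1}$. So $J/\tr J$ is constant on $U'$, and everywhere by analyticity.

\emph{Step 3: $J/\tr J$ is not constant.} Suppose it is. We have $J=I_B+(\tr\Sigma)I-\Sigma$. Turning both wings together conjugates $\Sigma$ and preserves $\tr J$, so it must leave $\Sigma$ unchanged. Thus $\Sigma$ is a scalar matrix at every shape. Now $\Sigma$ is the sum of a function of $s_L$, a function of $s_R$, and
$$-(q_Lq_R^T+q_Rq_L^T)/m .$$
For each wing take two orientations with opposite $q_i$, and form the alternating sum of $\Sigma$ over the four resulting shapes. It follows that $q_Lq_R^T+q_Rq_L^T$ is scalar. This matrix is nonzero and has rank at most two, a contradiction.

\subsection{Holonomy of pitching loops}
In the blade element model, restrict the connection to the torus of pitch angles $(\alpha_L,\alpha_R)$ through $s_0$. On this torus $c$ is constant, and
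\begin{align*}
k&=I_p(\dot\alpha_Le_L+\dot\alpha_Re_R),\\
J&=J_1+I_p\big(Q_L(\alpha_L)+Q_R(\alpha_R)\big),\quad Q_i=I-t_it_i^T .
\end{align*}
Here $J_1$ is positive definite and independent of the angles and of $I_p$. Put $X_i=\widehat e_iJ_1^{-1}$. As $I_p\to0$, transport along a fixed path is $I+O(I_p)$. The curvature is $I_p^2\Omega+O(I_p^3)$, where
$$\Omega=-X_RQ_L'J_1^{-1}+X_LQ_R'J_1^{-1}-[X_L,X_R].$$

Choose a sequence $I_p\to0$ along which the holonomy algebras at $s_0$ have constant dimension and converge to a subalgebra $\mathfrak g_0$. Then $\mathfrak g_0$ contains $\Omega(\alpha_L,\alpha_R)$ for all angles. A full turn of wing $i$ has holonomy $I+2\pi I_pX_i+O(I_p^2)$, and it normalizes the holonomy algebra. In the limit, $[X_i,\mathfrak g_0]\subset\mathfrak g_0$. Since $X_L$ and $X_R$ generate $\mathfrak k(J_1)$, the subalgebra $\mathfrak g_0$ is a $\mathfrak k(J_1)$-module. It is therefore $0$, $\mathfrak k(J_1)$ or $\mathfrak{sl}(3,\R)$.

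In the first two cases $\Omega J_1$ is skew for all angles. Subtracting its mean over $\alpha_L$ shows that $X_RQ_L'$ is skew. This matrix annihilates $e_L$, and its transpose annihilates $e_R$. A skew $3\times3$ matrix with two independent null vectors is zero. But $X_R$ and $Q_L'$ both have rank two, so their product is nonzero. Hence $\mathfrak g_0=\mathfrak{sl}(3,\R)$.

So the holonomy algebra has dimension eight for some $I_p$. The curvature and its covariant derivatives at $s_0$ are rational functions of $I_p$, so the dimension is eight for all but finitely many $I_p>0$. By analyticity, pitching loops inside $U$ then realize all of $SL(3,\R)$.

\subsection{Conditions (H1)--(H4) for the blade element model}
The map $\varphi$ in (\ref{eq:blade}) is odd, homogeneous of degree two and smooth away from $0$. Hence it is $C^1$. It satisfies $V\cdot\varphi(V)<0$ for $V\ne0$.

Let $\pi_i$ be the orthogonal projection onto $e_i^\perp$. For a rigid velocity field $\zeta(y)=\zeta_v+\zeta_\omega\times y$ and an element $j$ of wing $i$, put $Z_j(\zeta)=\pi_i\zeta(y_j)$. If $Z_j(\zeta)=0$ at two elements of wing $i$, then $\zeta_v$ and $\zeta_\omega$ are parallel to $e_i$. The spans are not parallel, so
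\begin{equation}\label{eq:rigid}
Z_j(\zeta)=0\ \text{for all }j\quad\Longrightarrow\quad\zeta=0 .
\end{equation}

\emph{(H4).} For $w=0$, the quantity in (H4) is the power $\sum a_jV_j\cdot\varphi(V_j)-a_B|v|^3$. It is negative by (\ref{eq:rigid}).

\emph{(H2).} Let each wing turn about $n_i$ at unit rate, so that $V_j=r_jt_i$. In the basis $(t_i,n_i)$ we have $D\varphi(\pm r_jt_i)=-r_j\Lambda$, where
$$\Lambda=\tfrac12\operatorname{diag}\big(2C_D(0),\ C_D(0)+C_L'(0)\big)>0 .$$
If $\zeta$ is the rigid velocity field with momentum $y$, then
$$\langle y,\bar L(w)y\rangle_{s_0}=-2\sum_ja_jr_j\,Z_j(\zeta)\cdot\Lambda Z_j(\zeta).$$
By (\ref{eq:rigid}) this is negative definite, which gives (H2).

\emph{(H3).} Let only the left wing turn in this way. The torque component of $\bar L(w)(0,P)$ is
$$-\frac2m\Big(\sum_{j\ \mathrm{left}}a_jr_j(y_j-c)\Big)\times\Lambda\pi_LP .$$
The sum is nonzero, because $c$ is not on the line of the left span. Since $\Lambda\pi_L$ has rank two, the torque is nonzero for some $P$.

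\emph{(H1).} Let $\Omega_i=\omega+w_i$ and $x_i=\Omega_i\times e_i$, and put $\kappa=q/m$. By (\ref{eq:mom}),
$$\Pi=I_B\omega+k(s_0,(\Omega_L,\Omega_R)),\quad P=mv+q(x_L+x_R).$$
So every pair $(x_L,x_R)\in e_L^\perp\times e_R^\perp$ occurs at zero momentum, with $v=-\kappa(x_L+x_R)$. For an element of the left wing,
$$V_j=(r_j-\kappa)\,x_L-\kappa\,\pi_Lx_R ,$$
and symmetrically for the right wing.

The spans are not perpendicular, so $\pi_L:e_R^\perp\to e_L^\perp$ and $\pi_R:e_L^\perp\to e_R^\perp$ are invertible. Each linear map $V_j$ is therefore onto, and its kernel is a plane in this four-dimensional space. Kernels from the same wing are distinct because the $r_j$ are. A left and a right kernel could coincide only if $\pi_L\pi_R$ were scalar on $e_L^\perp$. Its eigenvalues are $1$ and $(e_L\cdot e_R)^2<1$, so all the kernels are distinct. The set $\{v=0\}$ is a line.

Suppose a rigid velocity field $\zeta$ annihilates every $\Phi(s_0,0,w)$. Then
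$$\sum_ja_j\,Z_j(\zeta)\cdot\varphi(V_j)-a_B|v|\,v\cdot\zeta_v=0$$
identically in $(x_L,x_R)$. Take a point of $\ker V_j$ that lies in no other kernel and has $v\neq0$. All the other terms are smooth near this point. Hence $V\mapsto Z_j(\zeta)\cdot\varphi(V)$ is smooth at $V=0$. Being homogeneous of degree two it is a quadratic form, and being odd it vanishes. Taking $V=Z_j(\zeta)$ gives $Z_j(\zeta)=0$.

By (\ref{eq:rigid}), $\zeta=0$. So the vectors $\Phi(s_0,0,w)$ span $\R^6$. They form a cone that is symmetric about the origin, and (H1) follows.

\subsection{Generation of polynomial laws}
Generating polynomials by brackets is a standard device in ensemble control \cite{li}, \cite{as2}. Let $\mathfrak L$ be a Lie algebra of laws that contains the constants. Suppose it contains $(a\cdot\Gamma)\zeta$, for a fixed $a\ne0$ and a set of $\zeta$ whose angular parts span $\R^3$. We show that it contains all polynomial laws.

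In any right-handed orthonormal frame, let $A_i$ and $B_i$ be the constant laws of rotation about, and translation along, the axes. As vector fields they satisfy
\begin{gather*}
[A_i,A_j]=\epsilon_{ijl}A_l,\quad[A_i,B_j]=\epsilon_{ijl}B_l,\quad[B_i,B_j]=0,\\
A_i\Gamma_j=\epsilon_{ijl}\Gamma_l,\qquad B_i\Gamma_j=0 .
\end{gather*}
The brackets $[B_j,(a\cdot\Gamma)\zeta]=(a\cdot\Gamma)[B_j,\zeta]$ span $(a\cdot\Gamma)$ times all translations. Hence $(a\cdot\Gamma)\zeta\in\mathfrak L$ for every $\zeta\in\mathfrak{se}(3)$. Brackets with the $A_i$ replace $a$ by any vector perpendicular to it. So $\mathfrak L$ contains all laws of degree one.

Suppose $\mathfrak L$ contains all laws of degree at most $n$, where $n\ge1$. The brackets
\begin{align*}
[\Gamma_3A_3,\ \Gamma_3^{n-1}\Gamma_1A_3]&=\Gamma_3^n\Gamma_2A_3,\\
[\Gamma_3A_3,\ \Gamma_3^nA_1]&=\Gamma_3^{n+1}A_2+\Gamma_3^n\Gamma_2A_3,\\
[\Gamma_3A_3,\ \Gamma_3^nB_1]&=\Gamma_3^{n+1}B_2
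\end{align*}
give $\Gamma_3^{n+1}A_2$ and $\Gamma_3^{n+1}B_2$. Turning the frame about the third axis gives $\Gamma_3^{n+1}A_1$ and $\Gamma_3^{n+1}B_1$. Next,
\begin{align*}
[A_1,\ \Gamma_3^{n+1}A_2]&=\Gamma_3^{n+1}A_3-(n+1)\Gamma_3^n\Gamma_2A_2,\\
[\Gamma_2A_3,\ \Gamma_3^nA_1]&=\Gamma_3^n\Gamma_2A_2-\Gamma_3^{n+1}A_3,\\
[A_1,\ \Gamma_3^{n+1}B_2]&=\Gamma_3^{n+1}B_3-(n+1)\Gamma_3^n\Gamma_2B_2,\\
[\Gamma_2A_3,\ \Gamma_3^nB_1]&=\Gamma_3^n\Gamma_2B_2
\end{align*}
give $\Gamma_3^{n+1}A_3$ and $\Gamma_3^{n+1}B_3$. The frame was arbitrary, so $(b\cdot\Gamma)^{n+1}\zeta\in\mathfrak L$ for all $b$ and $\zeta$. Powers of linear forms span the homogeneous polynomials, which completes the induction.

\end{document}
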